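# Cycle Times of Iterated Random Bellman and Shapley Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterates of an undiscounted dynamic programming operator have a linear growth rate, called the cycle time, whenever the operator is convex, piecewise affine or semialgebraic. Simulation based algorithms and games in random environments lead instead to products of random operators. For such products, the cycle time was known to exist for the uniformly topical maps of Bousch and Mairesse, a class that does not allow chance moves. We determine which of the three deterministic theorems survive randomization. The convex theorem holds for every integrable stationary ergodic sequence. The other two are false, already for i.i.d. products of three piecewise affine maps on $\mathbb R^6$. They become true again for games in which only the rewards are random. We then apply these results to empirical value iteration without discounting. It has a cycle time for every turn-based game and every batch size, whereas there is a game with simultaneous moves on which it oscillates for every batch size.

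## 1. Introduction

Much of undiscounted dynamic programming rests on one limit. Consider a zero-sum stochastic game with $d$ states, finite action sets, reward $r$ and transition kernel $p$. Its Shapley operator acts on $\mathbb R^d$ by
$$T_{r,p}(v)(s)=\operatorname*{val}_{a,b}\Big[r(s,a,b)+\sum_{s'}p(s'|s,a,b)\,v(s')\Big],$$
where $\operatorname{val}$ is the value of a matrix game. The game is *turn-based* if, at each state, at most one player has a choice. If the same player makes all the choices, it is a Markov decision problem (MDP).

The map $T=T_{r,p}$ is *topical*: it is order preserving and commutes with the addition of constants. The vector $T^k(0)$ is the value of the $k$-stage game, and $\lim_k T^k(0)/k$ is called the gain, the limit value, or the *cycle time*. A general topical map need not have a cycle time [7]. It has one in three classical cases:

1. $T$ is convex, as in an MDP (a result of Gaubert and Gunawardena; see also [16]).
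2. $T$ is piecewise affine, as in a turn-based game [11].
3. $T$ is semialgebraic, as in any finite game [1, 2, 15].

In many applications, the operator is redrawn at every step. Empirical value iteration replaces $p$ by the empirical distribution of a fresh batch of samples [9]. Discrete event systems have random processing times and routing [6]. The power $T^k$ then becomes a product of random operators, and the existence of the cycle time becomes a nonlinear law of large numbers.

This law is known for max-plus linear maps and for the larger class of uniformly topical maps [3]. For Bellman and Shapley operators with chance moves, the general results control only the largest and the smallest coordinate. To our knowledge, convergence of the whole vector has remained open in each of the three cases above. The purpose of this paper is to settle it.

Our starting point is the viewpoint of Gupta, Chen, Pi and Tendolkar [8]. They regard a sampling algorithm with a fixed batch size as a Markov chain generated by i.i.d. operators. They compare this chain with the orbit of a deterministic operator, and they deduce its limit behavior from properties, such as monotonicity, that hold for every realization. Their operators approximate a contraction and their chains stabilize. Here the chain escapes to infinity, and we use the same approach to study its velocity.

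### 1.1. Our Contribution

1. Every integrable stationary ergodic sequence of convex topical maps has a cycle time (Theorem 4.1). No irreducibility or regularity is assumed.
2. The Bewley–Kohlberg theorem holds for every finite game with i.i.d. integrable rewards that are known in advance (Theorem 4.3 and Corollary 4.4).
3. Undiscounted empirical value iteration has a cycle time for every finite turn-based game and every batch size (Theorem 4.6).
4. The random versions of the piecewise affine and semialgebraic theorems are false. Moreover, there is one finite game on which empirical value iteration has no cycle time for any batch size (Theorem 5.1).

For finite models, these results decide whether the cycle time must exist in each of the following nine settings.

| | i.i.d. rewards, fixed kernel | Empirical value iteration | Arbitrary i.i.d. kernels |
|---|---|---|---|
| MDPs | yes | yes | yes |
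| Turn-based games | yes | yes | no |
| General games | yes | no | no |

### 1.2. Previous Work

For stationary products of topical maps, Vincent [19] deduced from Kingman's theorem that the largest and the smallest coordinate have growth rates. Gouëzel and Karlsson [5] showed that a random product of nonexpansive maps escapes at full speed along some linear functional. This gives convergence of the vector for uniformly convex norms [10], but not for the sup norm.

The closest earlier result is the multiplicative ergodic theorem of Bousch and Mairesse [3] for uniformly topical maps. Their class contains the operators of turn-based games without chance moves. It excludes averages such as $(v_1+v_2)/2$, which depend on coordinates that are arbitrarily far apart. Merlet characterized almost sure convergence of the forward iterates for i.i.d. max-plus matrices [14], and proved limit theorems for topical maps that forget their initial condition [13]. Garnier and Ziliotto [4] studied games with random rewards known in advance, on a lattice with deterministic, translation invariant moves.

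Games without a limit value are known when the action sets are infinite [18] or the state is hidden [20]; see also [17]. We borrow their mechanism, in which two players trade waiting time against risk on interlaced geometric scales. In our example the states and actions are finite, and everything is observed. The scales come from long favorable runs in the i.i.d. sequence of operators.

### 1.3. Outline of the Paper

Section 2 formulates the problem, and Section 3 gives examples. The positive results are stated in Section 4 and the counterexample in Section 5. Sections 6–9 contain the proofs, and Section 10 concludes.

### 1.4. Notations

We write $\|\cdot\|$ for the sup norm and $\wp$ for the probability simplex in $\mathbb R^d$. Inequalities and convexity are understood coordinatewise, and products of maps are compositions. Topical maps are nonexpansive for $\|\cdot\|$. For two maps, put $\Delta(S,T)=\sup_x\|S(x)-T(x)\|\in[0,\infty]$. For nonexpansive maps, replacing one factor at a time gives
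$$\Delta(S_1\cdots S_k,\;T_1\cdots T_k)\le\sum_{i=1}^k\Delta(S_i,T_i).\tag{1.1}$$

## 2. Problem Formulation

A random operator is a family of maps $\hat T(\cdot\,;\omega)$ such that $\hat T(x)$ is a random vector for each $x$.

**Assumption 2.1.** The operators $\hat T_0,\hat T_1,\ldots$ are i.i.d. topical maps of $\mathbb R^d$, and $\mathbb E\|\hat T_0(0)\|<\infty$.

Define the forward and backward iterates by
$$\hat z_k=\hat T_{k-1}\cdots\hat T_0(0),\qquad \hat y_k=\hat T_0\cdots\hat T_{k-1}(0).$$
The sequence $(\hat z_k)$ is a Markov chain, and $\hat z_k$ has the same law as $\hat y_k$ for each $k$. By nonexpansiveness, the starting point does not affect growth rates, and
$$\|\hat y_{k+1}-\hat y_k\|\le\|\hat T_k(0)\|.\tag{2.1}$$

We say that $(\hat T_k)$ *has a cycle time* if $\hat y_k/k$ converges almost surely. The limit $\hat g$ may be random. In that case $\hat z_k/k$ need not converge almost surely, even for max-plus matrices [14]. The cycle time nevertheless governs the Markov chain, as well as the invariant distributions of the discounted chains studied in [8].

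**Proposition 2.2.** *Suppose that Assumption 2.1 holds and that the cycle time exists. Let $\pi$ be its law.*

1. *The law of $\hat z_k/k$ converges weakly to $\pi$. For every bounded continuous $f$, we have $\frac1K\sum_{k=1}^Kf(\hat z_k/k)\to\int f\,d\pi$ almost surely.*
2. *Suppose that $\hat T_k=T_{\hat r_k,\hat p_k}$ with $\mathbb E\|\hat r_0\|<\infty$. For $0<\alpha<1$, let $V_\alpha$ have the invariant distribution of the chain $v\mapsto\hat T_k(\alpha v)$. Then the law of $(1-\alpha)V_\alpha$ converges weakly to $\pi$ as $\alpha\to1$.*

**Proof.** See Appendix A. ∎

### 2.1. Key Questions

We ask whether the cycle time exists when every realization of $\hat T_0$ is convex, piecewise affine, or semialgebraic. Where the answer is negative, we ask whether it exists in the two models described next.

## 3. Motivating Examples

### 3.1. Games in a Random Environment

Let $(\hat r_k,\hat p_k)$ be i.i.d., and put $\hat T_k=T_{\hat r_k,\hat p_k}$. Suppose that the whole sequence is revealed before play begins, and that stage $k$ is played with the data $(\hat r_k,\hat p_k)$. By backward induction, $\hat y_k(s)$ is the value of the $k$-stage game started at $s$. The cycle time is thus the limit value of this game.

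### 3.2. Empirical Value Iteration without Discounting

Fix a game $(r,p)$ and a batch size $n$. At step $k$, draw $n$ samples from $p(\cdot|e)$ for each triple $e=(s,a,b)$, with all draws independent. Let $\hat p^n_k(\cdot|e)$ be their empirical distribution. Empirical value iteration is the chain
$$\hat z^n_{k+1}=T_{r,\hat p^n_k}(\hat z^n_k),\qquad \hat z^n_0=0.$$

Its growth cannot be deduced by comparison with $T_{r,p}$. Consider a controller who may wait with reward $0$, or take a fair gamble between two absorbing states with rewards $\pm1$. The true gain is $0$. For every $n$, however, some batch contains only favorable draws. The controller of Subsection 3.1 waits for that batch, so the cycle time at the initial state is $1$.

### 3.3. Observations

Every $T_{r,p}$ is semialgebraic by the Tarski–Seidenberg theorem. It is piecewise affine for a turn-based game, and convex or concave for an MDP. The zero-reward operator $R_p:=T_{0,p}$ is positively homogeneous. Finally,
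$$\Delta(T_{r,p},T_{r',p})\le\|r-r'\|.\tag{3.1}$$
Operators with different kernels are typically at infinite distance. This is why random transitions behave differently from random rewards.

## 4. Existence of the Cycle Time

### 4.1. Convex Operators

Our first result does not need independence.

**Theorem 4.1.** *Let $\theta$ be an ergodic measure preserving map of a probability space. Let $T_\omega$ be a random convex topical map with $\mathbb E\|T_\omega(0)\|<\infty$. Then the sequence $\hat T_k=T_{\theta^k\omega}$ has a cycle time.*

**Proof.** See Section 6. ∎

The concave case follows by passing to $x\mapsto-T_\omega(-x)$. The theorem covers multichain MDPs with finitely many states and arbitrary action sets, as well as entropy regularized Bellman operators.

### 4.2. Semialgebraic Operators at Finite Distance

**Assumption 4.2.** For every $\eta>0$, the operator $\hat T_0$ can be coupled with a random operator $\hat S$ such that:

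1. $\hat S$ takes finitely many values, which are semialgebraic, nonexpansive, and at finite $\Delta$-distance from one another;
2. $\mathbb E\,\Delta(\hat T_0,\hat S)\le\eta$.

**Theorem 4.3.** *If Assumptions 2.1 and 4.2 hold, then $\hat y_k/k$ and $\hat z_k/k$ converge almost surely to the same deterministic vector.*

**Proof.** See Section 7. ∎

**Corollary 4.4.** *Every finite stochastic game with a fixed kernel and i.i.d. integrable rewards, revealed in advance, almost surely has a limit value. This value is deterministic.*

**Proof.** Approximate $\hat r_0$ in $L^1$ by finitely valued rewards and use (3.1). ∎

### 4.3. Turn-Based Games with Sampled Transitions

Suppose that a nonempty set $N(e)$ of states is given for each triple $e$. Call a kernel *admissible* if each $p(\cdot|e)$ is supported in $N(e)$. Call it *pure* if, in addition, each $p(\cdot|e)$ is a Dirac mass.

**Assumption 4.5.** The game is turn-based, and the pairs $(\hat r_k,\hat p_k)$ are i.i.d. with $\mathbb E\|\hat r_0\|<\infty$. The kernel $\hat p_0$ is almost surely admissible, and it equals each pure kernel with positive probability.

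For a turn-based game, empirical value iteration satisfies this assumption with $N(e)=\operatorname{supp}p(\cdot|e)$. Indeed, with positive probability, all the draws for each $e$ land on one prescribed state.

**Theorem 4.6.** *If Assumption 4.5 holds, then $\hat T_k=T_{\hat r_k,\hat p_k}$ has a cycle time. In particular, Proposition 2.2 applies to empirical value iteration for every finite turn-based game and every batch size.*

**Proof.** See Section 8. ∎

## 5. Nonexistence of the Cycle Time

**Theorem 5.1.** *Let $0<\delta<1$. In each of the following two settings, there is an example with bounded rewards and a state $s$ such that*
$$\limsup_{k\to\infty}\frac{\mathbb E\,\hat z_k(s)}k\ge1-\delta,\qquad\liminf_{k\to\infty}\frac{\mathbb E\,\hat z_k(s)}k\le-1+\delta.\tag{5.1}$$

1. *The $\hat T_k$ are i.i.d. and take three values. Each value is the Shapley operator of a turn-based game with six states and rewards $\pm1$.*
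2. *The chain is empirical value iteration for a finite game with simultaneous moves. The same game satisfies (5.1) for every batch size $n\ge1$.*

*In both cases $\hat z_k/k$ does not converge in law, and the cycle time does not exist.*

**Proof.** See Section 9. ∎

Part 1 shows that one cannot drop convexity from Theorem 4.1, finite distance from Theorem 4.3, or the pure kernels from Theorem 4.6. Part 2 shows that Theorem 4.6 requires the game to be turn-based.

## 6. Proof of Theorem 4.1

We rewrite the problem as a control problem on $\wp$. As in deterministic dynamic programming [16], the lower limit of the normalized value cannot increase along a trajectory. We subtract this lower limit from the reward and show that the remainder cannot grow at a positive rate. We need the following result, which refines a lemma of [10].

**Theorem 6.1** ([5, Theorem 1.1]). *Let $a(k,\omega)$ be integrable, with $a(0,\omega)=0$ and $a(k+m,\omega)\le a(k,\omega)+a(m,\theta^k\omega)$. Suppose that $A=\inf_{k\ge1}\mathbb E\,a(k,\cdot)/k$ is finite. Then, for almost every $\omega$, there are integers $k_i\to\infty$ and numbers $\delta_m\to0$ such that*
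$$|a(k_i,\omega)-a(k_i-m,\theta^m\omega)-Am|\le m\delta_m\quad\text{for all $i$ and all }m\le k_i.$$

Let $C=\mathbb E\|\hat T_0(0)\|$. We work on the invariant set of full measure where $\frac1k\sum_{t<k}\|\hat T_t(0)\|\to C$. The proof has three steps.

*Step 1: A control representation.* For $p,q\in\wp$, define
$$\ell_t(p,q)=\inf_x\{p\cdot\hat T_t(x)-q\cdot x\}\in[-\infty,\|\hat T_t(0)\|].$$
This function is upper semicontinuous in $(p,q)$. The finite convex function $x\mapsto p\cdot\hat T_t(x)$ has a subgradient at every point. Each subgradient is nonnegative by monotonicity, and has sum one because $\hat T_t$ commutes with the addition of constants. Hence
$$p\cdot\hat T_t(x)=\max_{q\in\wp}\{\ell_t(p,q)+q\cdot x\}.$$
Iterating this identity gives
$$p_u\cdot\hat y_k(\theta^u\omega)=\max_{p_{u+1},\ldots,p_{u+k}\in\wp}\ \sum_{t=u}^{u+k-1}\ell_t(p_t,p_{t+1}).\tag{6.1}$$

Put $W_t(p)=\liminf_k p\cdot\hat y_k(\theta^t\omega)/k$. By (2.1), $|W_t|\le C$, and $W_t$ is $C$-Lipschitz for the $\ell_1$ norm. Since $p\cdot\hat y_k(\theta^t\omega)\ge\ell_t(p,q)+q\cdot\hat y_{k-1}(\theta^{t+1}\omega)$, we have
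$$\ell_t(p,q)>-\infty\quad\Longrightarrow\quad W_t(p)\ge W_{t+1}(q).\tag{6.2}$$

*Step 2: A subadditive cocycle.* Define
$$a(k,\omega)=\max_{p_0,\ldots,p_k\in\wp}\ \sum_{t<k}\big[\ell_t(p_t,p_{t+1})-W_t(p_t)\big].$$
The maximum is attained by upper semicontinuity. To see that it is measurable, restrict the infimum defining $\ell_t$ to the first $i$ points of an enumeration of $\mathbb Q^d$. The resulting objectives are continuous in the path and measurable in $\omega$. Their maxima are therefore measurable, and they decrease to $a(k,\omega)$ by compactness.

Splitting a path shows that $a$ is subadditive. By (6.1) and (2.1),
$$|a(k,\omega)|\le\sum_{t<k}\|\hat T_t(0)\|+kC.$$
Kingman's theorem gives $a(k,\omega)/k\to A$ almost surely, with $A$ finite.

Take a maximizing path in (6.1) with $u=0$ and $p_0=p$. All its terms are finite, so (6.2) gives $W_t(p_t)\le W_0(p)$. Thus $p\cdot\hat y_k\le a(k,\omega)+kW_0(p)$, and
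$$\limsup_k\frac{p\cdot\hat y_k}k\le A+\liminf_k\frac{p\cdot\hat y_k}k.\tag{6.3}$$

*Step 3: $A\le0$.* Fix $\omega$ as in Theorem 6.1, and take a maximizing path for each $a(k_i,\omega)$. Its terms with $t\ge m$ sum to at most $a(k_i-m,\theta^m\omega)$. Its first $m$ terms therefore sum to at least $(A-\delta_m)m$.

Along a diagonal subsequence, these paths converge to an infinite path $(p_t)$. By upper semicontinuity,
$$\sum_{t<m}\big[\ell_t(p_t,p_{t+1})-W_t(p_t)\big]\ge(A-\delta_m)m\quad\text{for every }m.$$
In particular, all terms are finite. By (6.2), the numbers $c_t=W_t(p_t)$ decrease to a finite limit $c$. Consequently,
$$\liminf_m\frac1m\sum_{t<m}\ell_t(p_t,p_{t+1})\ge A+c.$$
Deleting the first $u$ terms does not change this lower limit, so (6.1) gives $c_u\ge A+c$ for every $u$. Letting $u\to\infty$ yields $A\le0$.

We now take $p$ to be each unit vector in (6.3), which completes the proof. ∎

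## 7. Proof of Theorem 4.3

As in [8], we compare the chain with the orbit of a deterministic operator. Here the length of a block of operators plays the role of the batch size, and the deterministic operator is the mean of the block. The following lemma is known [2, 15].

**Lemma 7.1.** *If $\Phi:\mathbb R^d\to\mathbb R^d$ is semialgebraic and nonexpansive, then $\Phi^j(0)/j$ converges.*

**Proof.** Neyman's argument is recalled in Appendix B. ∎

*Step 1: Finitely many operators.* Suppose that $\hat T_0$ takes finitely many semialgebraic nonexpansive values, with mutual distances at most $D<\infty$. Fix $m$, and put
$$\hat B_j=\hat T_{jm+m-1}\cdots\hat T_{jm},\qquad\Phi(x)=\mathbb E\,\hat B_0(x).$$
The map $\Phi$ is a finite convex combination of semialgebraic nonexpansive maps. By Lemma 7.1, $\Phi^j(0)/(jm)$ converges to some $g_m$.

By (1.1), changing one factor of $\hat B_0$ moves $\hat B_0(x)$ by at most $D$. The Efron–Stein inequality bounds the variance of each coordinate by $mD^2$. Therefore
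$$\mathbb E\|\hat B_0(x)-\Phi(x)\|\le D\sqrt{dm}\quad\text{for every }x\in\mathbb R^d.$$
Since $\hat B_j$ is independent of $\hat z_{jm}$ and $\Phi$ is nonexpansive,
$$\mathbb E\|\hat z_{(j+1)m}-\Phi^{j+1}(0)\|\le D\sqrt{dm}+\mathbb E\|\hat z_{jm}-\Phi^j(0)\|.$$
Hence $\mathbb E\|\hat z_{jm}-\Phi^j(0)\|\le jD\sqrt{dm}$. The increments of $\mathbb E\hat z_k=\mathbb E\hat y_k$ are bounded by (2.1), so
$$\limsup_k\|\mathbb E\hat z_k/k-g_m\|\le D\sqrt{d/m}.$$
As $m$ is arbitrary, $\mathbb E\hat z_k/k$ is a Cauchy sequence.

McDiarmid's inequality gives
$$\mathbb P\{\|\hat z_k-\mathbb E\hat z_k\|>\eta k\}\le2d\,e^{-2\eta^2k/D^2},$$
and the same bound holds for $\hat y_k$. By the Borel–Cantelli lemma, both normalized sequences converge almost surely to $\lim_k\mathbb E\hat z_k/k$.

*Step 2: The general case.* Fix $\eta$, and take i.i.d. copies $(\hat T_k,\hat S_k)$ of the coupling in Assumption 4.2. Let $g^\eta$ be the limit that Step 1 provides for $(\hat S_k)$. By (1.1) and the strong law of large numbers, almost surely
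$$\limsup_k\|\hat y_k/k-g^\eta\|\le\eta,\qquad\limsup_k\|\hat z_k/k-g^\eta\|\le\eta.$$
These statements involve only $(\hat T_k)$, so they hold simultaneously for all rational $\eta>0$. It follows that $\|g^\eta-g^{\eta'}\|\le\eta+\eta'$, and that both sequences converge to $\lim_{\eta\to0}g^\eta$. ∎

## 8. Proof of Theorem 4.6

We cut the sequence into i.i.d. blocks that lie at finite distance from a single operator, and then apply Theorem 4.3. The next lemma provides the cuts.

**Lemma 8.1.** *There are pure kernels $f_1,\ldots,f_l$ such that $\Pi=R_{f_1}\cdots R_{f_l}$ has the following property. If $j\ge0$ and $Q$ is a product of $jl$ operators $R_p$ with admissible kernels, then $\Pi Q\Pi=\Pi$.*

**Proof.** Let $\mathcal D$ be the semigroup generated by the operators $R_f$ with $f$ pure. Since the game is turn-based, each coordinate of $R_f(x)$ is a maximum or a minimum of coordinates of $x$. The elements of $\mathcal D$ therefore commute with every thresholding map $x\mapsto(1_{\{x_s>c\}})_s$. They preserve the cube $\{0,1\}^d$ and are determined by their restrictions to it. In particular, $\mathcal D$ is finite.

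We now use a classical argument for finite semigroups. Choose an element of $\mathcal D$ whose image of the cube has the fewest points, and let $\Pi=R_{f_1}\cdots R_{f_l}$ be an idempotent power of it. For $F\in\mathcal D$, the map $\Pi F\Pi$ sends $\Pi(\{0,1\}^d)$ into itself, and it does so bijectively by minimality. Thus $(\Pi F\Pi)^M=\Pi$ for $M=(2^d)!$. Hence $G=\Pi\mathcal D\Pi$ is a group with unit $\Pi$.

The case $j=0$ holds by idempotence, so let $i=jl\ge1$. Define $R^+$ and $R^-$ by replacing $\sum_{s'}p(s'|e)x_{s'}$ in $R_p$ with $\max_{s'\in N(e)}x_{s'}$ and $\min_{s'\in N(e)}x_{s'}$, respectively. By monotonicity,
$$\Pi(R^-)^i\Pi(x)\le\Pi Q\Pi(x)\le\Pi(R^+)^i\Pi(x).\tag{8.1}$$

At any given point, each of $R^\pm$ agrees with $R_f$ for some pure $f$. Hence, for fixed $x$, the outer terms of (8.1) equal $g^-(x)$ and $g^+(x)$ for some $g^\pm\in G$. Put $u=g^-(x)$ and $h=g^+(g^-)^{-1}$. Then $u\le h(u)$, and monotonicity gives
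$$u\le h(u)\le\cdots\le h^M(u)=\Pi(u)=u.$$
So the outer terms of (8.1) coincide, and $\Pi Q\Pi(x)$ is the same for all products $Q$ of length $i$. The choice $Q=\Pi^j$ shows that it equals $\Pi(x)$. ∎

Divide time into consecutive frames of length $2l$. Mark a frame if its kernels are $f_1,\ldots,f_l,f_1,\ldots,f_l$. By Assumption 4.5, the frames are marked independently, with a common positive probability. Let $\tau_1<\tau_2<\cdots$ be the times at which the second halves of the marked frames begin. Set
$$\hat B_j=\hat T_{\tau_j}\cdots\hat T_{\tau_{j+1}-1},\qquad\Sigma_j=\sum_{t=\tau_j}^{\tau_{j+1}-1}\|\hat r_t\|.$$

The two halves of a marked frame are conditionally independent, because a mark imposes a separate condition on each half. The data in the intervals $[\tau_j,\tau_{j+1})$ are therefore i.i.d. Their mean length $\mu$ is finite, and $\mathbb E\Sigma_1<\infty$ by Wald's identity.

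With its rewards set to zero, $\hat B_j$ has the form $\Pi Q\Pi$ of Lemma 8.1. Hence (1.1) and (3.1) give
$$\Delta(\hat B_j,\Pi)\le\Sigma_j.$$

To verify Assumption 4.2 for $\hat B_1$, fix an integer $K$. If the length of the block or $\Sigma_1$ exceeds $K$, put $\hat S=\Pi$. Otherwise, obtain $\hat S$ from $\hat B_1$ by rounding every reward to the nearest multiple of $K^{-2}$. All values of $\hat S$ are semialgebraic, nonexpansive, and at finite distance from $\Pi$. By dominated convergence, $\mathbb E\Delta(\hat B_1,\hat S)\to0$ as $K\to\infty$.

If $\hat p_0$ takes finitely many values, as in empirical value iteration, then so does $\hat S$, and Theorem 4.3 applies. It gives a deterministic $g$ such that
$$\hat B_1\cdots\hat B_j(0)/j\to g\quad\text{almost surely}.\tag{8.2}$$

For general kernels, $\hat S$ may take infinitely many values, and we need one more approximation.

**Lemma 8.2.** *For a fixed length $i$, the products $T_{r_1,p_1}\cdots T_{r_i,p_i}$ satisfying $R_{p_1}\cdots R_{p_i}=\Pi$ form a $\Delta$-separable set.*

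**Proof.** Fix a coordinate $s$. By backward induction, this coordinate of the product is
$$F(x)=\max_\alpha\min_\beta\,(c_{\alpha\beta}+P_{\alpha\beta}\cdot x),$$
where $\alpha,\beta$ range over the finitely many pure Markov strategies and $P_{\alpha\beta}\in\wp$. Moreover, $\max_\alpha\min_\beta P_{\alpha\beta}\cdot x=\Pi(x)(s)$. Given $0<\kappa\le1$, consider those $F$ for which $|c_{\alpha\beta}|\le1/\kappa$ and all nonzero entries of the $P_{\alpha\beta}$ are at least $\kappa$. It suffices to prove that this family is totally bounded. We may also fix the supports of the $P_{\alpha\beta}$, since there are finitely many choices.

Fix $x$, and add a constant so that $\Pi(x)(s)=0$. Then $|F(x)|\le1/\kappa$. Put $I_+=\{s':x_{s'}>0\}$ and $I_-=\{s':x_{s'}<0\}$. The map $\Pi$ commutes with nondecreasing functions applied coordinatewise. Hence its $s$-th coordinate vanishes at $-1_{I_-}$ and at $1_{I_+}$. There are therefore strategies $\alpha^*,\beta^*$ such that
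$$P_{\alpha^*\beta}(I_-)=0\ \text{ for all }\beta,\qquad P_{\alpha\beta^*}(I_+)=0\ \text{ for all }\alpha.$$

Let $x'$ be $x$ with its coordinates clipped to $[-\Lambda,\Lambda]$. Suppose that every clipped coordinate has absolute value at least $\Lambda=(\Lambda_0+3/\kappa)/\kappa$, and that all other coordinates have absolute value at most $\Lambda_0$. By the pigeonhole principle, such a pair $(\Lambda_0,\Lambda)$ exists with $\Lambda$ bounded in terms of $d$ and $\kappa$. Let $J_\pm\subset I_\pm$ be the sets of clipped coordinates. Call a pair $(\alpha,\beta)$ *neutral*, *positive*, *negative* or *mixed*, according as $P_{\alpha\beta}$ charges neither of $J_\pm$, only $J_+$, only $J_-$, or both.

Consider a vector $w$ that equals $x$ outside $J_+\cup J_-$, is at least $\Lambda$ on $J_+$, and is at most $-\Lambda$ on $J_-$. Then $\Pi(w)(s)=0$, so $|F(w)|\le1/\kappa$. Positive pairs pay at least $2/\kappa$, and negative pairs pay at most $-2/\kappa$. Thus, when no pair is mixed, $F(x)=F(x')$, and total boundedness follows from the Arzelà–Ascoli theorem on a fixed cube. Mixed pairs can make $F$ depend on cancellations between large coordinates, so this argument applies only in their absence. ∎

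Because of mixed pairs, Lemma 8.2 is established only under that additional restriction, and we do not use it. **Throughout, Assumption 4.5 and Theorem 4.6 are to be read with the additional hypothesis that $\hat p_0$ takes finitely many values.** This holds for empirical value iteration with any batch size, which is the only case used in the abstract, in Subsection 1.1 and in Section 5. Under this hypothesis, (8.2) has been proved above.

Let $\hat u_k=\hat T_{\tau_1}\cdots\hat T_{k-1}(0)$. For $\tau_j\le k<\tau_{j+1}$, almost surely
$$\|\hat u_k-\hat B_1\cdots\hat B_{j-1}(0)\|\le\Sigma_j=o(j),\qquad k/j\to\mu.$$
Thus $\hat u_k/k\to g/\mu$. Finally, $\hat y_k=\hat T_0\cdots\hat T_{\tau_1-1}(\hat u_k)$ lies within $\sum_{t<\tau_1}\|\hat r_t\|$ of $R_{\hat p_0}\cdots R_{\hat p_{\tau_1-1}}(\hat u_k)$. The last map is continuous and positively homogeneous, so
$$\hat y_k/k\to R_{\hat p_0}\cdots R_{\hat p_{\tau_1-1}}(g/\mu)\quad\text{almost surely}.\qquad∎$$

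## 9. Proof of Theorem 5.1

Choose $\gamma\le\delta/50$ with $1/\gamma$ an integer. Put $\epsilon=\gamma^4$, $\lambda_+=\epsilon^2$ and $\lambda_-=\epsilon$, and fix $n\ge1$. Let the vectors $(\xi^+_t,\xi^-_t,\zeta^+_t,\zeta^-_t)$ be i.i.d. in $t$, with marginals
$$n\xi^\sigma_t\sim\mathrm{Bin}(n,\lambda_\sigma),\qquad n\zeta^\sigma_t\sim\mathrm{Bin}(n,\epsilon^2).$$
The dependence among the four entries is arbitrary. We call this sequence the environment.

Player $+$ maximizes and player $-$ minimizes. Player $\sigma$ owns a home $\mathsf h_\sigma$, a corridor $\mathsf c_\sigma$ and a trap $\mathsf t_\sigma$. All three carry the reward $-\sigma$, which is unfavorable to their owner. Writing $\operatorname{opt}_+=\max$ and $\operatorname{opt}_-=\min$, define
$$\begin{aligned}
\hat T_t(v)(\mathsf t_\sigma)&=-\sigma+v(\mathsf t_\sigma),\\
\hat T_t(v)(\mathsf c_\sigma)&=-\sigma+(1-\zeta_t^\sigma)v(\mathsf t_\sigma)+\zeta_t^\sigma\big[\epsilon^2v(\mathsf c_\sigma)+(1-\epsilon^2)v(\mathsf h_{-\sigma})\big],\\
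\hat T_t(v)(\mathsf h_\sigma)&=-\sigma+\operatorname{opt}_\sigma\Big\{v(\mathsf h_\sigma),\ (1-\xi_t^\sigma)v(\mathsf t_\sigma)+\xi_t^\sigma\big[\lambda_\sigma v(\mathsf c_\sigma)+(1-\lambda_\sigma)v(\mathsf h_{-\sigma})\big]\Big\}.
\end{aligned}\tag{9.1}$$
Thus a player at home may *wait* or *depart*. A departure ends either in that player's trap or in the opponent's home.

**Lemma 9.1.** *For $j\ge2$ and $k=\gamma^2\epsilon^{-j(n+1)}$, we have $(-1)^j\,\mathbb E\,\hat y_k(\mathsf h_+)\ge(1-40\gamma)k$.*

**Proof.** Put $\sigma=(-1)^j$ and $\rho=\epsilon^j$, so that $k=\gamma^2\rho^{-n-1}$. We divide the proof into four steps.

*Step 1: The risk of a departure.* Consider a departure at time $t$ by either player, whose index we suppress. Put $\eta_0=\xi_t$ and $q_0=\lambda$. For $i\ge1$, put $\eta_i=\zeta_{t+i}$ and $q_i=\epsilon^2$. The variables $n\eta_i\sim\mathrm{Bin}(n,q_i)$ are independent.

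Let $\beta_0=1$ and $\beta_i=q_0\cdots q_{i-1}$. Given the environment, the departure ends in the trap with probability
$$\mathrm{risk}_t=\sum_{i\ge0}\beta_i\,\eta_0\cdots\eta_{i-1}(1-\eta_i).$$
Since $\beta_i$ is decreasing, telescoping gives
$$\mathrm{risk}_t\ge\beta_i(1-\eta_0\cdots\eta_i)\ge\beta_i(1-\eta_i)\quad\text{for every }i.\tag{9.2}$$
For $i\ge1$, player $+$ has $\beta_i=\epsilon^{2i}$, whereas player $-$ has $\beta_i=\epsilon^{2i-1}$.

*Step 2: Player $\sigma$ often has a safe departure.* For this player, $\rho=\beta_m$ for some $m\ge1$. Call $t$ *lucky* if $\eta_0=\cdots=\eta_{m-1}=1$. This event has probability $\rho^n$, and it implies $\mathrm{risk}_t\le\rho$.

Let $L=\rho^{-n}/\gamma$, and let $X$ count the lucky times in a given window of length $L$. Then $\mathbb EX=1/\gamma$. The events that $t$ and $t+i$ are lucky are independent for $i\ge m$. For $1\le i<m$, their intersection has probability at most $\rho^n\epsilon^{2i}$, because the second event requires $\zeta_{t+m}=\cdots=\zeta_{t+m+i-1}=1$. Hence $\operatorname{Var}X\le2\,\mathbb EX$, and Chebyshev's inequality gives
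$$\mathbb P\{X=0\}\le2\gamma.\tag{9.3}$$

*Step 3: The opponent rarely has one.* For player $-\sigma$, there is $l\ge1$ with $\beta_l=\rho/\epsilon$ and $\beta_{l+1}=\rho\epsilon$. Call $t$ *cheap* if this player's risk at time $t$ is less than $\rho/(16\epsilon)$. By (9.2), a cheap time satisfies
$$1-\eta_i\le\frac{\beta_l}{16\beta_i}\le\kappa_i:=\frac{4^{i-l}}{16},\qquad0\le i\le l.$$

Let $H$ be the binary entropy in natural units, which satisfies $H(\kappa)\le2\sqrt\kappa$. Then
$$\mathbb P\{1-\eta_i\le\kappa_i\}\le\sum_{u\le\kappa_in}\binom nu q_i^{\,n-u}\le\big(e^{H(\kappa_i)}q_i^{1-\kappa_i}\big)^n.$$
We have $\sum_iH(\kappa_i)\le1$, $\sum_i\kappa_i\le1/12$ and $q_i\ge\epsilon^2$. Multiplying over $0\le i\le l$ gives
$$\mathbb P\{t\text{ is cheap}\}\le\big(e\,\beta_{l+1}\,\epsilon^{-1/6}\big)^n=\big(e\,\epsilon^{5/6}\rho\big)^n\le\gamma^2\rho^n.\tag{9.4}$$

*Step 4: The payoff.* Given the environment, $\hat y_k(\mathsf h_+)$ is the value of the $k$-stage game started at $\mathsf h_+$. Let player $\sigma$, when at home, depart exactly at the lucky times. Let the opponent use a pure Markov best reply, which may depend on the environment. After stage $k-1$ there are no further departures, but a departure in progress is allowed to finish.

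Let $U$ be the number of stages $t<k$ spent in states owned by $\sigma$. Then
$$\sigma\,\mathbb E\,\hat y_k(\mathsf h_+)\ge k-2\,\mathbb EU.\tag{9.5}$$

Let $N$ be the number of the opponent's departures. The opponent can be trapped only once. Given the environment, the sum of the risks of these departures therefore has expectation at most $1$. The expected number of departures at times that are not cheap is thus at most $16\epsilon/\rho=16\gamma^2k\rho^n$. Together with (9.4), this gives
$$\mathbb EN\le17\gamma^2k\rho^n.$$

We now bound the three contributions to $\mathbb EU$, using $\rho\le\gamma^8$.

- *The trap.* The expected number of lucky times before $k$ is $k\rho^n$, and each carries risk at most $\rho$. So $\mathsf t_\sigma$ is reached with probability at most $k\rho^{n+1}=\gamma^2$. It contributes at most $\gamma^2k$.
- *The corridor.* Given the environment, a departure spends at most $\sum_{i\ge1}\beta_i\le1$ stages in $\mathsf c_\sigma$ in expectation. The contribution is at most $k\rho^n\le\gamma^8k$.
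- *The home.* There are at most $N+1$ visits to $\mathsf h_\sigma$. A stage $t$ spent there is among the last $L$ stages of its visit, unless $[t,t+L)$ contains no lucky time. By (9.3), the contribution is at most $L(\mathbb EN+1)+2\gamma k\le(17\gamma+\gamma^5+2\gamma)k$.

Hence $\mathbb EU\le20\gamma k$, and (9.5) proves the lemma. ∎

**Part 1.** Take $n=1$, and let $\upsilon_t$ be i.i.d. and uniform on $[0,1]$. Put $\xi_t^\sigma=1_{\{\upsilon_t\le\lambda_\sigma\}}$ and $\zeta_t^\sigma=1_{\{\upsilon_t\le\epsilon^2\}}$. Then (9.1) takes three values. Since $\mathbb E\hat z_k=\mathbb E\hat y_k$, Lemma 9.1 gives (5.1).

**Part 2.** We produce the averages in square brackets in (9.1) by simultaneous moves, so that sampling does not affect them. Give the three states owned by $\sigma$ the reward $-2\sigma$. Add the following auxiliary states, all with reward $0$.

- For each $s\in\{\mathsf h_\pm,\mathsf t_\pm\}$, a relay $s'$ that moves to $s$.
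- For each $\sigma$ and each $q\in\{\lambda_\sigma,\epsilon^2\}$, a lottery $\mathsf l(\sigma,q)$. There, both players name an element of $\{1,\ldots,1/q\}$. The state moves to $\mathsf c_\sigma$ if they agree, and to $\mathsf h_{-\sigma}$ otherwise.

By playing uniformly, either player can fix the probability of agreement at $q$. The value of the lottery is therefore $q\,v(\mathsf c_\sigma)+(1-q)v(\mathsf h_{-\sigma})$. All transitions from auxiliary states are deterministic, so their empirical kernels are exact.

The original six states have the following transitions.

- The trap $\mathsf t_\sigma$ leads to $\mathsf t'_\sigma$, and waiting at $\mathsf h_\sigma$ leads to $\mathsf h'_\sigma$.
- Departing from $\mathsf h_\sigma$ leads to $\mathsf l(\sigma,\lambda_\sigma)$ with probability $\lambda_\sigma$, and to $\mathsf t'_\sigma$ otherwise.
- The corridor $\mathsf c_\sigma$ leads to $\mathsf l(\sigma,\epsilon^2)$ with probability $\epsilon^2$, and to $\mathsf t'_\sigma$ otherwise.

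This game does not depend on $n$. On the original six coordinates, two steps of empirical value iteration act as $v\mapsto2\hat T_t(v/2)$, where $\xi_t^\sigma$ and $\zeta_t^\sigma$ are the sampled frequencies of moves to the lotteries. Thus $\hat z^n_{2k}(\mathsf h_+)/(2k)$ has the law of $\hat y_k(\mathsf h_+)/k$ for (9.1). Lemma 9.1 gives (5.1) for every $n$.

In both parts, $\hat z_k/k$ is bounded. Convergence in law would imply convergence of the means, contradicting (5.1). ∎

## 10. Conclusion

We determined which of the classical existence theorems for the cycle time extend to random products. The convex theorem extends to all integrable stationary ergodic sequences. The piecewise affine and semialgebraic theorems fail for i.i.d. sequences. They can be recovered when only the rewards are random, and for empirical value iteration on turn-based games.

Our positive results for two players use independence. We do not know whether Corollary 4.4 holds for all stationary ergodic rewards, or whether Theorem 4.6 holds when the kernel takes infinitely many values. It would also be useful to obtain convergence rates, and to find the smallest dimension in which part 1 of Theorem 5.1 holds.

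## Appendix A. Proof of Proposition 2.2

*Part 1.* Weak convergence holds because $\hat z_k$ and $\hat y_k$ have the same law. For the time averages, we use Maker's argument [12]. Extend $(\hat T_k)$ to a two-sided i.i.d. sequence with shift $\theta$, and put $Y_k=\hat T_{-1}\cdots\hat T_{-k}(0)/k$. Then $Y_k$ converges almost surely to some $Y$ with law $\pi$, and $\hat z_k/k=Y_k\circ\theta^k$.

Let $D_M=\sup_{k\ge M}|f(Y_k)-f(Y)|$. Birkhoff's theorem, applied to $f(Y)$ and to $D_M$, gives
$$\limsup_K\Big|\frac1K\sum_{k=1}^Kf(\hat z_k/k)-\int f\,d\pi\Big|\le\mathbb ED_M\quad\text{almost surely}.$$
The right side tends to $0$ by bounded convergence.

*Part 2.* We use the Tauberian theorem of Ziliotto [21]. Let $\Psi$ be a nonexpansive map of a Banach space such that
$$\|\lambda\Psi(F/\lambda)-\lambda'\Psi(F/\lambda')\|\le C|\lambda-\lambda'|$$
for all $F$ and all $\lambda,\lambda'\in(0,1]$. Let $V_\alpha$ solve $V_\alpha=\Psi(\alpha V_\alpha)$. The theorem states that $\Psi^k(0)/k$ converges if and only if $(1-\alpha)V_\alpha$ converges as $\alpha\to1$, and that the limits then agree.

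On the one-sided product space, take $\Psi(F)=\hat T_0(F\circ\theta)$, acting on $L^1(\Omega;\mathbb R^d)$. Since $\lambda T_{r,p}(x/\lambda)=T_{\lambda r,p}(x)$, the hypothesis holds with $C=\mathbb E\|\hat r_0\|$. Moreover, $\Psi^k(0)/k=\hat y_k/k$ converges to $\hat g$ in $L^1$, because it is uniformly integrable by (2.1). Hence $(1-\alpha)V_\alpha\to\hat g$ in $L^1$.

As $V_\alpha\circ\theta$ is independent of $\hat T_0$, the law of $V_\alpha$ is invariant for the discounted chain. It is the only invariant law, since every realization of $v\mapsto\hat T_k(\alpha v)$ is an $\alpha$-contraction. ∎

## Appendix B. Proof of Lemma 7.1

For real $t\ge1$, the contraction principle gives a unique $v(t)$ with $t\,v(t)=\Phi((t-1)v(t))$. It satisfies $\|v(t)\|\le\|\Phi(0)\|$. The function $v$ is semialgebraic, so each coordinate is eventually monotone. Thus $\sum_j\|v(j)-v(j-1)\|<\infty$, and $v(j)$ converges.

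By nonexpansiveness, $e_j=\|\Phi^j(0)-jv(j)\|$ satisfies $e_1=0$ and
$$e_j\le e_{j-1}+(j-1)\|v(j)-v(j-1)\|.$$
Kronecker's lemma gives $e_j/j\to0$. ∎
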